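# The optimal worst-case rate of distributed Luenberger observers over jointly connected switching networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Huang showed that $N$ agents can estimate the state of a neutrally stable, jointly observable linear system exponentially fast over an undirected, jointly connected network. This paper determines how fast the estimation can be, and how unstable the system may be. The network is undirected or weight-balanced, and it is only known to carry a given positive weight across every cut in successive windows of length at most $T$. The local observers are linear and of any finite order. Their coefficients depend only on the current graph, and their states track fixed linear functions of the system state. Let $N\ge3$ and let $\alpha$ be the largest real part of an eigenvalue of the system matrix. For every jointly observable system, we achieve every rate below $T^{-1}\ln\sec(\pi/N)-\alpha$. If a dominant eigenvector is visible to only one agent, no observer in this class guarantees a larger rate, and exponential estimation is possible if and only if $\alpha T<\ln\sec(\pi/N)$. For systems with distinct eigenvalues, we also find the exact worst-case rate of the usual observer without state augmentation.

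## 1 Introduction

In distributed state estimation, several agents each measure part of the output of a plant, and all of them must reconstruct the whole state by communicating with their neighbors. Over a static, strongly connected network, the problem was solved by Park and Martins (2017), Mitra and Sundaram (2018), Wang and Morse (2018), and Kim, Lee, and Shim (2020). In that setting the plant may be arbitrarily unstable and the convergence rate may be assigned freely. The same holds for networks that switch among strongly connected graphs with a dwell time (Wang, Liu, and Morse, 2020).

Less is known for jointly connected networks, which may be disconnected at all times. Strengthening an asymptotic result of Zhang, Lu, and coauthors, Liu and Huang (2022) proved exponential convergence for neutrally stable plants over undirected networks. A further design was given by Yang et al. (2023). Unstable plants were treated by Wang and Guay (2023) under fast switching, and by Xu et al. (2024) when every ordered pair of agents is joined by a path in one of the recurring graphs.

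Two recent papers are closest to this one. Koo, Lee, and Shim (2026) assume that the system matrix commutes with the coupling matrices, and reduce stability to the decay rate of the coupling dynamics. Their explicit conditions cover polynomially growing plants over jointly strongly connected digraphs, and exponentially unstable plants when the graph is recurrently strongly connected. Chen, Liu, and Huang (2026), following Wang, Zhu, and Feng (2019), study the related leader-following observer. They allow exponential instability below a level defined by products of projections along the given switching sequence. These results concern particular observers and do not say what a better observer could achieve.

This paper finds the limit imposed by the network itself. We consider linear observers in the sense of Luenberger (1971): the order is arbitrary, and the observer state must track a fixed linear function of the plant state. The coefficients may depend on the current graph. One design must serve all weight-balanced networks satisfying the cut condition of Assumption 2, with windows of length at most $T$. Put
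$$\mu_q=\frac1T\ln\sec\frac{\pi}{q}\quad(q\ge3),\qquad \mu_2=\infty,$$
and let $\alpha(A)$ be the largest real part of an eigenvalue of the system matrix $A$. For $N\ge3$ agents we prove the following.

1. For every jointly observable plant, every rate below $\mu_N-\alpha(A)$ is achievable (Theorem 1). Neither neutral stability nor commutativity is needed.
2. If an eigenvector with eigenvalue $s$ is invisible to $m$ agents, $2\le m<N$, then no observer in the class guarantees a rate above $\mu_{m+1}-\operatorname{Re}s$ (Theorem 2). Thus, for every $A$, Theorem 1 is exact for the least favorable allocation of the sensors.
3. Observers of the form used by Liu and Huang (2022) achieve every rate below $\mu_{2N-2}-\alpha(A)$. When $A$ has distinct eigenvalues, we determine the best rate of their design, in modal coordinates, over all positive coupling gains (Theorem 3).

The ratio $\mu_N/\mu_{2N-2}$ equals $2$ for $N=3$ and tends to $4$ as $N\to\infty$. The optimum is therefore approached by a new observer, in which each correction is spread over the network before it enters the estimates.

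*Notation.* $\mathbf 1$ is a vector of ones, $\operatorname{col}(\cdot)$ stacks its arguments, $\otimes$ is the Kronecker product, and $\mathbf e$ is Euler's number. $\|\cdot\|$ is the maximum norm or the matrix norm it induces. Inequalities between vectors or matrices are entrywise. A real matrix is Metzler if its off-diagonal entries are nonnegative.

*Terminology.* A linear time-varying system *has rate* $\lambda$ if its transition matrix satisfies $\|\Phi(t,t^*)\|\le c\,\mathbf e^{-\lambda(t-t^*)}$ for some $c$ and all $t\ge t^*\ge0$. We use two elementary facts.

- **(F1)** If a block triangular system has bounded off-diagonal blocks and each diagonal block has a rate greater than $\lambda$, then the system has rate $\lambda$. This follows by variation of constants.
- **(F2)** If $\dot\eta=M(t)\eta$ has rate $\beta$, then $\dot\zeta=(I\otimes A_0+M(t)\otimes I)\zeta$ has every rate below $\beta-\alpha(A_0)$. Indeed, its transition matrix is $\Phi(t,t^*)\otimes\mathbf e^{A_0(t-t^*)}$.

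## 2 Problem Formulation

Consider the plant
$$\dot x=Ax,\qquad y_i=C_ix,\qquad i\in\mathcal V=\{1,\dots,N\},\tag{1}$$
where $x\in\mathbb R^n$, $N\ge3$, and agent $i$ measures $y_i$. Let $C=\operatorname{col}(C_1,\dots,C_N)$. Agent $i$ is *blind* to an eigenvector $v\in\mathbb C^n$ of $A$ if $C_iv=0$.

The network has bounded, piecewise constant weights $a_{ij}(t)\ge0$, neighbor sets $\mathcal N_i(t)$, and Laplacian $\mathcal L(t)$; see Appendix A. The local observers have the form
$$\dot z_i=\sum_{j\in\mathcal N_i(t)\cup\{i\}}\big(F_{ij}z_j+B_{ij}y_j\big),\qquad \hat x_i=H_iz_i.\tag{2}$$
Here $z_i$ has any finite dimension, $H_i$ is constant, and $F_{ij},B_{ij}$ are functions of the current weighted graph only.

**Problem 1.** Given the plant (1), a number $\lambda>0$, and a class of networks, find observers (2) and constant matrices $\Pi_i$ with $H_i\Pi_i=I_n$ that have the following property. For every network in the class there is $c>0$ such that, along all solutions, the error $\varepsilon=\operatorname{col}(z_1-\Pi_1x,\dots,z_N-\Pi_Nx)$ satisfies
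$$\|\varepsilon(t)\|\le c\,\mathbf e^{-\lambda(t-t^*)}\|\varepsilon(t^*)\|,\qquad t\ge t^*\ge0.\tag{3}$$

**Remark 1.** Since $\hat x_i-x=H_i(z_i-\Pi_ix)$, the estimates converge at rate $\lambda$. Liu and Huang (2022) consider the case $z_i=\hat x_i$, $\Pi_i=I_n$. Problem 1 also admits auxiliary states, and asks for exponential stability of the whole error system. It excludes schemes that keep a persistent record of the switching history. An example is the discrete-time scheme of Mitra et al. (2022), which exchanges age-of-information indices and attains arbitrary rates. Our impossibility results do not apply to such schemes.

We use two assumptions, with $T>0$ and $w>0$ given. The class in Problem 1 consists of all networks satisfying the second.

**Assumption 1.** $(C,A)$ is an observable pair.

**Assumption 2.** The network is weight-balanced at all times. There are instants $0=t_0<t_1<\cdots$, with $t_k\to\infty$ and $t_{k+1}-t_k\le T$, such that
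$$\int_{t_k}^{t_{k+1}}\sum_{i\in S,\,j\notin S}a_{ij}(t)\,dt\ge w$$
for every $k$ and every nonempty proper subset $S$ of $\mathcal V$.

**Remark 2.** An undirected network that is jointly connected in the sense of Liu and Huang (2022), with window bound $T_{\rm c}$, dwell time $\tau$, and smallest positive weight $a_{\min}$, satisfies Assumption 2 with $T=T_{\rm c}$ and $w=\tau a_{\min}$. Assumption 2 itself requires no dwell time.

## 3 Main results

We start from the multi-sensor decomposition of Mitra and Sundaram (2018). Let $\mathcal O_i$ be the observability matrix of $(C_i,A)$.

**Lemma 1.** Under Assumption 1, there are coordinates $x=\operatorname{col}(x_1,\dots,x_N)$, with $x_k\in\mathbb R^{n_k}$ and $n_k\ge0$, in which
$$\dot x_k=\sum_{l\le k}A_{kl}x_l,\qquad y_k=\sum_{l\le k}C_{kl}x_l,$$
and every pair $(C_{kk},A_{kk})$ is observable.

*Proof.* The subspaces $W_0=\mathbb R^n$ and $W_k=\bigcap_{i\le k}\ker\mathcal O_i$ are nested and $A$-invariant, and $W_N=\{0\}$. Take for the $k$th block a basis of a complement of $W_k$ in $W_{k-1}$. Invariance and $C_kW_k=\{0\}$ give the triangular form. The unobservable subspace of $(C_k,A)$ restricted to $W_{k-1}$ is $W_k$, so the quotient pair $(C_{kk},A_{kk})$ is observable. $\Box$

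Blocks with $n_k=0$ are omitted below. Note that $\alpha(A_{kk})\le\alpha(A)$.

For $\gamma>0$ and $q\ge2$, define
$$\rho_q(\gamma)=\cos\frac\pi q+\mathbf e^{-\gamma w}\Big(1-\cos\frac\pi q\Big),\qquad \mu_q(\gamma)=-\frac{\ln\rho_q(\gamma)}T,\qquad c_q(\gamma)=\frac{\pi}{2\rho_q(\gamma)^2}.$$
Then $\mu_q(\gamma)$ is positive and increases to $\mu_q$ as $\gamma\to\infty$. The next lemma is a consensus estimate that we use as a tool.

**Lemma 2.** Under Assumption 2, the bound
$$\|\eta(t)\|\le c_q(\gamma)\,\mathbf e^{-\mu_q(\gamma)(t-t^*)}\|\eta(t^*)\|,\qquad t\ge t^*\ge0,$$
holds in each of the following cases:

(i) $\dot\eta=-\gamma\mathcal L(t)\eta$, $\mathbf 1^T\eta(t^*)=0$, and $q=N$;

(ii) $\dot\eta=-\gamma\mathcal L_{\mathcal F}(t)\eta$ and $q=2m$, where $\mathcal L_{\mathcal F}$ is the principal submatrix of $\mathcal L$ on a set $\mathcal F$ of $m$ agents, $1\le m<N$.

*Proof.* See Appendix B.

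Case (ii) with $m=N-1$ describes agents that follow one informed agent. Case (i) is faster, but it only brings the agents to their average, which need not be correct. We now correct the average while losing arbitrarily little of the faster rate.

**Lemma 3.** Let Assumption 2 hold. Write $\mu=\mu_N(\gamma)$, take $0<\beta<\mu$ and $\kappa=2\beta$, and choose an integer $\nu\ge1$ so large that
$$g:=\frac{3Nc_N(\gamma)\,\kappa}{\mu-\beta}\Big(\frac{\kappa}{\kappa+\mu-\beta}\Big)^{\nu}<1.\tag{4}$$
Let $b$ be a standard basis vector of $\mathbb R^N$. Consider the system with states $e,p^1,\dots,p^\nu\in\mathbb R^N$ and $d^1,\dots,d^\nu\in\mathbb R$ given by
$$\begin{aligned}
\dot e&=-\gamma\mathcal L(t)e+\kappa p^\nu,\\
\dot p^r&=-(\gamma\mathcal L(t)+\kappa I)p^r+\kappa p^{r-1},\\
\dot d^r&=-\kappa d^r+\kappa d^{r-1},\qquad r=1,\dots,\nu,
\end{aligned}\tag{5}$$
where $d^0=-b^Te-\sum_{r=1}^\nu d^r$ and $p^0=Nb\,d^0$. This system has rate $\beta$.

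*Proof.* Fix $t^{**}>t^*\ge0$ and a state of norm at most one at time $t^*$. For a signal $f$, let
$$|f|_\beta=\max_{t^*\le t\le t^{**}}\mathbf e^{\beta(t-t^*)}\|f(t)\|.$$
We write $O(1)$ for quantities bounded independently of $t^*$, $t^{**}$, the initial state, and the network. It suffices to show that $|f|_\beta=O(1)$ for every state $f$ of (5).

Let $\Phi$ be the transition matrix of $-\gamma\mathcal L(t)$. It is stochastic, and $\kappa/(\kappa-\beta)=2$. Hence a solution of $\dot f=-\kappa f+\kappa u$ or of $\dot f=-(\gamma\mathcal L+\kappa I)f+\kappa u$ satisfies
$$|f|_\beta\le\|f(t^*)\|+2|u|_\beta.\tag{6}$$
For $f\in\mathbb R^N$, let $\bar f=\mathbf 1^Tf/N$ and $\tilde f=f-\bar f\mathbf 1$. Since $\mathbf 1^T\mathcal L=0$ and $\mathcal L\mathbf 1=0$, the Laplacian acts only on $\tilde f$.

Consider first the averages. The differences $\Delta^r=\bar p^r-d^r$ satisfy $\Delta^0=0$ and $\dot\Delta^r=-\kappa\Delta^r+\kappa\Delta^{r-1}$. By (6), $|\Delta^r|_\beta=O(1)$. Let $J=\bar e+\sum_{r=1}^\nu\bar p^r$. The derivative of $J$ telescopes, and
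$$\dot J=\kappa d^0,\qquad d^0=-J-b^T\tilde e+\sum_{r=1}^\nu\Delta^r.$$
Applying (6) once more gives
$$|J|_\beta\le2|\tilde e|_\beta+O(1),\qquad |d^0|_\beta\le3|\tilde e|_\beta+O(1).\tag{7}$$

Consider next the deviations from the averages. Multiplying $\tilde e$ and $\tilde p^r$ by $\Phi(t,t^*)^{-1}$ removes $\mathcal L$ from their equations. What remains is a chain of first-order filters followed by an integrator. With
$$G_r(t)=\int_0^t\frac{\kappa^ru^{r-1}}{(r-1)!}\,\mathbf e^{-\kappa u}\,du\in[0,1],$$
we obtain
$$\begin{aligned}
\tilde e(t)={}&\Phi(t,t^*)\Big(\tilde e(t^*)+\sum_{r=1}^\nu G_{\nu-r+1}(t-t^*)\,\tilde p^r(t^*)\Big)\\
&+\kappa\int_{t^*}^tG_\nu(t-t')\,\Phi(t,t')(Nb-\mathbf 1)\,d^0(t')\,dt'.
\end{aligned}$$
Here $\Phi$ acts only on vectors with zero sum, so Lemma 2(i) applies. Also $\|Nb-\mathbf 1\|\le N$ and
$$\int_0^\infty G_\nu(u)\,\mathbf e^{-(\mu-\beta)u}\,du=\frac1{\mu-\beta}\Big(\frac\kappa{\kappa+\mu-\beta}\Big)^\nu.$$
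Therefore
$$|\tilde e|_\beta\le\frac g3\,|d^0|_\beta+O(1).\tag{8}$$

All these norms are finite and $g<1$. Thus (7) and (8) show that $|d^0|_\beta$, $|\tilde e|_\beta$, and $|J|_\beta$ are $O(1)$. By (6) and induction on $r$, so are $|p^r|_\beta$ and $|d^r|_\beta$. Finally, $e=\tilde e+(J-\sum_{r=1}^\nu\bar p^r)\mathbf 1$. $\Box$

We can now define the observer, in the coordinates of Lemma 1. For each block $k$, agent $i$ keeps an estimate $\hat x_{ik}$ of $x_k$ and auxiliary states $p^1_{ik},\dots,p^\nu_{ik}\in\mathbb R^{n_k}$. It also keeps states $\xi_i,d_i^1,\dots,d_i^\nu\in\mathbb R^{n_i}$, which it does not transmit. The dynamics are
$$\begin{aligned}
\dot{\hat x}_{ik}&=\sum_{l\le k}A_{kl}\hat x_{il}+\gamma\sum_ja_{ij}(t)(\hat x_{jk}-\hat x_{ik})+\kappa p^\nu_{ik},\\
\dot p^r_{ik}&=(A_{kk}-\kappa I)p^r_{ik}+\gamma\sum_ja_{ij}(t)(p^r_{jk}-p^r_{ik})+\kappa p^{r-1}_{ik},\\
\dot d_i^r&=(A_{ii}-\kappa I)d^r_i+\kappa d_i^{r-1},\\
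\dot\xi_i&=A_{ii}\xi_i+\sum_{l<i}A_{il}\hat x_{il}+R_i\Big(y_i-C_{ii}\xi_i-\sum_{l<i}C_{il}\hat x_{il}\Big),
\end{aligned}\tag{9}$$
where $r=1,\dots,\nu$ and
$$d_i^0=\xi_i-\hat x_{ii}-\sum_{r=1}^\nu d_i^r,\qquad p^0_{ii}=Nd_i^0,\qquad p^0_{ik}=0\quad(k\ne i).$$
The gains are constant. Each agent uses only its own measurement, its own states, and weighted differences from its neighbors' states.

**Theorem 1.** Under Assumptions 1 and 2, Problem 1 is solvable by observers of the form (9) whenever
$$0<\lambda<\frac1T\ln\sec\frac\pi N-\alpha(A).$$

*Proof.* Choose $\gamma$ and $\beta$ with $\max\{\lambda+\alpha(A),0\}<\beta<\mu_N(\gamma)$. Choose $\kappa$ and $\nu$ as in Lemma 3. By Lemma 1, we can choose $R_k$ with $\alpha(A_{kk}-R_kC_{kk})<-\lambda$. Define $\Pi_i$ by the target values $\hat x_{ik}=x_k$, $\xi_i=x_i$, $p_{ik}^r=0$, and $d_i^r=0$.

Let $e_{ik}=\hat x_{ik}-x_k$ and $o_k=\xi_k-x_k$. Then
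$$\dot o_k=(A_{kk}-R_kC_{kk})o_k+\sum_{l<k}(A_{kl}-R_kC_{kl})e_{kl},\qquad d_k^0=o_k-e_{kk}-\sum_{r=1}^\nu d_k^r.$$
Let $\zeta_k$ collect $e_{ik}$, $p^r_{ik}$, and $d_k^r$ for $i\in\mathcal V$ and $r=1,\dots,\nu$. Let $\mathcal M_k(t)$ be the system matrix of (5) when $b$ is the $k$th basis vector. By (9),
$$\dot\zeta_k=\big(I\otimes A_{kk}+\mathcal M_k(t)\otimes I_{n_k}\big)\zeta_k+Q_k\operatorname{col}(o_k,\zeta_1,\dots,\zeta_{k-1})$$
for a constant matrix $Q_k$.

In the order $o_1,\zeta_1,o_2,\zeta_2,\dots$, the error system is block lower triangular. Each $o_k$-block has a rate greater than $\lambda$. So does each $\zeta_k$-block, by Lemma 3, (F2), and $\beta-\alpha(A_{kk})>\lambda$. Now (3) follows from (F1). $\Box$

**Remark 3.** A correction issued by agent $k$ is averaged over the network while it passes through the $\nu$ stages, so it reaches all estimates almost equally. The states $d^r_k$ account for the corrections still in transit, as in the predictor of Smith (1957). Filters built from consensus stages are familiar from dynamic average consensus (Kia et al., 2019).

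Each local observer has order at most $2(\nu+1)n$. If $\beta\le(1-\epsilon)\mu_N(\gamma)$ with $0<\epsilon<1$, then, since $c_N(\gamma)\le2\pi$, condition (4) holds for every
$$\nu>\frac{\ln(12\pi N/\epsilon)}{\ln(1+\epsilon/2)}.$$
Thus $O(\log N)$ stages give any fixed fraction of $\mu_N$ less than one.

We turn to the converse, which needs only simple networks. Fix $a\ge2w/T$. A *chain* is a finite or infinite sequence of undirected graphs on $\mathcal V$, with all edge weights equal to $a$, in which any two consecutive graphs have a connected union. An infinite chain $\mathcal G_1,\mathcal G_2,\dots$ defines a *test network*, whose graph is $\mathcal G_2$ on $[0,T/2)$ and $\mathcal G_k$ on $[(k-\frac12)T,(k+\frac12)T)$ for $k\ge1$.

Every test network satisfies Assumption 2 with $t_k=kT$. If the multiples of $T/2$ are taken as switching instants, it also satisfies the connectivity assumption of Liu and Huang (2022), with $T_{\rm c}=T$ and dwell time $T/2$.

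The chains will be built from alternating matchings. A *level map* on a set of $q\ge2$ nodes is a map $h$ into $\{0,\dots,q\}$ with these properties:

- all values of $h$ have the same parity;
- each of $0$ and $q$ is taken exactly once if it has that parity;
- every other value of that parity is taken exactly twice.

Such maps exist for both parities. Given $h$, order the two nodes at each level $j$ with $0<j<q$, and define two maps $h^+$ and $h^-$ as follows. The map $h^\pm$ sends the first node to $j\pm1$ and the second to $j\mp1$. Both maps send a node at level $0$ to $1$, and a node at level $q$ to $q-1$.

**Lemma 4.** The maps $h^+$ and $h^-$ are level maps. For either sign, the graph that joins two nodes when they share a level under $h$ or under $h^\pm$ is connected. For every node $i$,
$$\frac12\Big(\cos\frac{\pi h^+(i)}q+\cos\frac{\pi h^-(i)}q\Big)=\cos\frac\pi q\,\cos\frac{\pi h(i)}q.\tag{10}$$

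*Proof.* Each level $j$ of $h$ sends exactly one node to each of $j-1$ and $j+1$ that lies in $\{0,\dots,q\}$. This gives the required multiplicities. Consecutive levels $j$ and $j+2$ of $h$ are joined by the two nodes sent to $j+1$, which gives connectedness. Identity (10) is the addition formula when $0<h(i)<q$, and it is immediate when $h(i)\in\{0,q\}$. $\Box$

**Lemma 5.** Consider $\dot z=F_{\mathcal G}z$, where the real matrix $F_{\mathcal G}$ is determined by the current graph $\mathcal G$. Let $s\in\mathbb C$ and $\mu>0$. Suppose that to each level map $h$ on $q$ nodes there correspond a graph $\mathcal G_h$ and a vector $\chi_h\ne0$ such that $(\mathcal G_{h^+},\mathcal G_h)$ and $(\mathcal G_{h^-},\mathcal G_h)$ are chains and $F_{\mathcal G_h}\chi_h=s\chi_h$. Suppose also that one of the following holds for all $h$:

(a) $\frac12(\chi_{h^+}+\chi_{h^-})=\mathbf e^{-\mu T}\chi_h$;

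(b) $s=0$, $F_{\mathcal G_h}$ is Metzler, $\chi_h\ge0$, and $\frac12(\chi_{h^+}+\chi_{h^-})\ge\mathbf e^{-\mu T}\chi_h$.

Then there are a test network and a real solution for which $\mathbf e^{(\mu-\operatorname{Re}s)t}z(t)$ does not tend to zero.

*Proof.* Let $E_{\mathcal G}=\mathbf e^{(\mu-s)T}\mathbf e^{TF_{\mathcal G}}$. In case (a),
$$\chi_h=\tfrac12\big(E_{\mathcal G_{h^+}}\chi_{h^+}+E_{\mathcal G_{h^-}}\chi_{h^-}\big).$$
Iterating $K$ times expresses $\chi_h$ as the average of $2^K$ vectors $E_{\mathcal G_{h_K}}\cdots E_{\mathcal G_{h_1}}\chi_{h_1}$, where each $(\mathcal G_{h_1},\dots,\mathcal G_{h_K})$ is a chain. In case (b), these matrices are nonnegative, and the same average is at least $\chi_h$. In both cases, for every $K$ some chain of length $K$ satisfies
$$\|E_{\mathcal G_K}\cdots E_{\mathcal G_1}\|\ge\frac{\min_h\|\chi_h\|}{\max_h\|\chi_h\|}>0.\tag{11}$$

We pass to one infinite chain by a standard compactness argument (cf. Berger and Wang, 1992). Suppose that the products tend to zero along every infinite chain. Then every infinite chain has an initial segment whose product has norm at most $1/2$. There are finitely many graphs, so by König's lemma the shortest such segments have length at most some $K_0$.

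Every chain of length at least two extends to an infinite one, by alternating its last two graphs. Every tail of a chain is a chain. Hence a chain of length $K\ge2$ splits into segments of length at most $K_0$, each with a product of norm at most $1/2$, and a remainder shorter than $K_0$. Its product has norm at most a constant times $2^{-K/K_0}$, contradicting (11).

So the products fail to tend to zero along some infinite chain. On its test network,
$$\mathbf e^{(\mu-s)KT}z\big((K+\tfrac12)T\big)=E_{\mathcal G_K}\cdots E_{\mathcal G_1}z(T/2).$$
The vector $z(T/2)$ can be prescribed freely, and some standard basis vector gives the conclusion. $\Box$

**Theorem 2.** Let $Av=sv$ with $v\ne0$, and suppose that $m$ agents are blind to $v$, where $2\le m\le N-1$. Put $\lambda_0=\mu_{m+1}-\operatorname{Re}s$. For any observers (2) and any constant $\Pi_i$ with $H_i\Pi_i=I_n$, there are a test network and initial conditions for which
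$$\limsup_{t\to\infty}\mathbf e^{\lambda_0t}\|\varepsilon(t)\|>0.$$
In particular, Problem 1 is unsolvable for $\lambda>\lambda_0$. If $\lambda_0\le0$, even $\varepsilon(t)\to0$ cannot be guaranteed.

*Proof.* Write the observers together as $\dot z=F_{\mathcal G}z+B_{\mathcal G}Cx$, and let $\Pi=\operatorname{col}(\Pi_1,\dots,\Pi_N)$. Suppose that $\mathbf e^{\lambda_0t}\varepsilon(t)\to0$ for all test networks and all real initial conditions. By linearity, the same holds for complex initial conditions.

We first show that every graph $\mathcal G$ in a chain of length two satisfies
$$D_{\mathcal G}:=F_{\mathcal G}\Pi v+B_{\mathcal G}Cv-s\Pi v=0.\tag{12}$$
Alternate the two graphs of the chain and take $x(t)=\mathbf e^{st}v$. Since $\lambda_0>-\operatorname{Re}s$, the function $\omega(t)=\mathbf e^{-st}\varepsilon(t)$ tends to zero. While $\mathcal G$ is active,
$$\dot\omega=(F_{\mathcal G}-sI)\omega+D_{\mathcal G}.$$
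Integrating over later and later intervals of length $T$ on which $\mathcal G$ is active gives (12).

Next, take $q=m+1$ nodes: the $m$ blind agents, and one node $0$ that represents all the other agents. Extend each level map $h$ to $\mathcal V$ by giving those other agents the level $h(0)$. Let $\mathcal G_h$ join any two agents of equal level by an edge of weight $a$. By Lemma 4, $(\mathcal G_{h^\pm},\mathcal G_h)$ are chains. Define
$$\psi_h(i)=\cos\frac{\pi h(i)}q-\cos\frac{\pi h(0)}q,\qquad \chi_h=\operatorname{col}\big(\psi_h(1)\Pi_1v,\dots,\psi_h(N)\Pi_Nv\big).$$
Since $q\ge3$, some node has a level different from $h(0)$. Also $\Pi_iv\neq0$ for all $i$, because $H_i\Pi_i=I_n$. Hence $\chi_h\ne0$. By (10), condition (a) of Lemma 5 holds with $\mu=\mu_q$.

In $\mathcal G_h$, the function $\psi_h$ has the same value at an agent and at all its neighbors. The structure of (2) and identity (12) therefore give, for the $i$th block,
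$$(F_{\mathcal G_h}\chi_h)_i=\psi_h(i)\,(F_{\mathcal G_h}\Pi v)_i=\psi_h(i)\big(s\Pi_iv-(B_{\mathcal G_h}Cv)_i\big).$$
If $\psi_h(i)\ne0$, then agent $i$ and all its neighbors are blind to $v$, so $(B_{\mathcal G_h}Cv)_i=0$. Thus $F_{\mathcal G_h}\chi_h=s\chi_h$.

Finally take $x=0$, so that $\varepsilon=z$. Lemma 5 gives a test network and a solution for which $\mathbf e^{\lambda_0t}\varepsilon(t)$ does not tend to zero. This is a contradiction. $\Box$

Combining Theorem 1 with the case $m=N-1$ of Theorem 2 gives the exact limit.

**Corollary 1.** Let Assumptions 1 and 2 hold. Suppose that some eigenvalue with real part $\alpha(A)$ has an eigenvector to which all agents but one are blind. Then Problem 1 is solvable for some $\lambda>0$ if and only if
$$\mathbf e^{\alpha(A)T}\cos\frac\pi N<1.\tag{13}$$
In that case, the supremum of the achievable rates is $\mu_N-\alpha(A)$.

**Remark 4.** For any $A$, the hypothesis holds when $C_1=I_n$ and the other $C_i$ vanish. Hence (13) is necessary and sufficient for a given $A$ to admit a solution under every jointly observable allocation of sensors to $N$ agents. The limit does not depend on $w$. By Remark 2 and the form of the test networks, it is also unchanged if the class is reduced to undirected, jointly connected networks with unit weights, window bound $T$, and a fixed dwell time $\tau\le T/2$.

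We finally consider observers without auxiliary states, in the form used by Kim, Lee, and Shim (2020) and Liu and Huang (2022):
$$\dot{\hat x}_i=A\hat x_i+L_i(y_i-C_i\hat x_i)+\gamma_iM_i\sum_ja_{ij}(t)(\hat x_j-\hat x_i),\qquad\gamma_i>0.\tag{14}$$
If $A$ has distinct eigenvalues, call (14) *modal* when $M_i$ is the spectral projection of $A$ onto $\ker\mathcal O_i$ and $M_iL_i=0$. For such an $A$ that is neutrally stable, the observer of Liu and Huang is modal.

**Theorem 3.** Let Assumptions 1 and 2 hold.

(i) Problem 1 is solvable by observers (14) whenever $0<\lambda<\mu_{2N-2}-\alpha(A)$.

(ii) Suppose that $A$ has distinct eigenvalues. Let $m(s)$ be the number of agents blind to the eigenvector of the eigenvalue $s$, and put
$$\lambda_1=\min\{\mu_{2m(s)}-\operatorname{Re}s:\ m(s)\ge2\},\qquad\min\emptyset=\infty.$$
Modal observers solve Problem 1 whenever $0<\lambda<\lambda_1$. If $\lambda_1<\infty$, then every modal observer, with equal or distinct gains $\gamma_i$, has a solution on some test network with $\limsup_{t\to\infty}\mathbf e^{\lambda_1t}\|\varepsilon(t)\|>0$.

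*Proof.* (i) We use the coordinates of Lemma 1 and a triangular design, as in Xu et al. (2024). Choose $R_k$ as in the proof of Theorem 1. Let $L_k$ have $R_k$ as its $k$th block and zeros elsewhere. Let $M_k$ be the identity with its $k$th diagonal block replaced by zero. Take all $\gamma_i=\gamma$, where $\mu_{2N-2}(\gamma)>\lambda+\alpha(A)$.

Order the errors $e_{ik}=\hat x_{ik}-x_k$ by increasing $k$, placing $e_{kk}$ first for each $k$. The error system is block triangular with bounded off-diagonal blocks. Its diagonal blocks are
$$A_{kk}-R_kC_{kk}\qquad\text{and}\qquad I\otimes A_{kk}-\gamma\mathcal L_{\mathcal V\setminus\{k\}}(t)\otimes I.$$
The claim follows from Lemma 2(ii), (F2), and (F1).

(ii) Let $e_i=\hat x_i-x$ and $e_i^{\rm o}=(I-M_i)e_i$. Since $AM_i=M_iA$, $C_iM_i=0$, and $M_iL_i=0$, we have
$$\dot e_i^{\rm o}=(A-L_iC_i)e_i^{\rm o}.$$
The pair $(C_i,A)$ restricted to $\ker M_i$ is observable, so this subsystem can be given any rate.

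For an eigenvalue $s$, let $\mathcal F$ be its set of blind agents and let $m=m(s)$. Assumption 1 gives $m<N$. Expand the errors in an eigenbasis of $A$, and let $\eta_s$ collect the $s$-coordinates of $e_i$, $i\in\mathcal F$. With $\Gamma=\operatorname{diag}(\gamma_i:i\in\mathcal F)$,
$$\dot\eta_s=\big(sI-\Gamma\mathcal L_{\mathcal F}(t)\big)\eta_s+P_s(t)\operatorname{col}(e_1^{\rm o},\dots,e_N^{\rm o}),$$
where $P_s$ is bounded. The $e_i^{\rm o}$ and the $\eta_s$ together make up the whole error. If $\Gamma=\gamma I$ and $m\ge1$, Lemma 2(ii) gives this diagonal block the rate $\mu_{2m}(\gamma)-\operatorname{Re}s$. For $\lambda<\lambda_1$ and large $\gamma$, all these rates exceed $\lambda$; for $m=1$ this uses $\mu_2=\infty$. Then (F1) proves the first assertion.

For the second assertion, let $s$ attain the minimum and take all $e_i^{\rm o}=0$. Then $z=\mathbf e^{-st}\eta_s$ satisfies $\dot z=-\Gamma\mathcal L_{\mathcal F}(t)z$, whose matrix is Metzler. Use level maps on $\mathcal F$ with $q=m$, and give every agent outside $\mathcal F$ the level $m$. Let $\mathcal G_h$ join agents of equal level. Either $h$ or both of $h^\pm$ place an agent of $\mathcal F$ at level $m$. By Lemma 4, $(\mathcal G_{h^\pm},\mathcal G_h)$ are therefore chains.

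Let $\chi_h(i)=\cos(\pi h(i)/(2m))$ for $i\in\mathcal F$. This vector is nonnegative, and it is nonzero because $m\ge2$. Its extension by zero to $\mathcal V$ is constant on each component of $\mathcal G_h$, so $\mathcal L_{\mathcal F}\chi_h=0$ for that graph. Moreover,
$$\tfrac12(\chi_{h^+}+\chi_{h^-})\ge\cos\frac\pi{2m}\,\chi_h.$$
Indeed, equality holds at levels below $m$, and the right side vanishes at level $m$. By Lemma 5(b), $\mathbf e^{\mu_{2m}t}z(t)$ fails to tend to zero on some test network. Since $\|\mathbf e^{\lambda_1t}\eta_s(t)\|=\|\mathbf e^{\mu_{2m}t}z(t)\|$, the real or the imaginary part of the corresponding error is the required solution. $\Box$

**Remark 5.** For $\alpha(A)=0$, Theorem 3(i) recovers the solvability result of Liu and Huang (2022), gives it an explicit rate, and admits arbitrary Jordan blocks. The designs in Theorems 1 and 3(i) use all the matrices $C_i$ and a common coupling gain. By contrast, the designs of Liu and Huang (2022) and Koo, Lee, and Shim (2026) can be computed locally, and the latter also covers unbalanced digraphs.

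## 4 A numerical example

Take the three-inertia system in Section 4 of Liu and Huang (2022) and add a negative damping $\delta\in[0,1]$. The vector of angles $\vartheta\in\mathbb R^3$ obeys
$$\ddot\vartheta=\delta\dot\vartheta-10\begin{bmatrix}2&-1&0\\-1&2&-1\\0&-1&2\end{bmatrix}\vartheta,\qquad y_1=\vartheta_1+\vartheta_3,\quad y_2=\vartheta_2,\quad y_3=\vartheta_3-\vartheta_1.$$
Let $T=3$ and $w=1$. The values below are computed from the formulas of Section 3.

The six eigenvalues are distinct and have real part $\delta/2$. Agents 1 and 2 are blind to the mode shape $(1,0,-1)$, and only agent 3 is blind to the mode shapes $(1,\pm\sqrt2,1)$. Thus Assumption 1 holds, and Theorem 3(ii) and Corollary 1 give the following exact limits.

| Observers | Supremum of guaranteed rates | Solvable if and only if |
|---|---|---|
| Modal observers (14) | $(\ln2)/6-\delta/2$ | $\delta<(\ln 2)/3\approx0.231$ |
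| All observers allowed in Problem 1 | $(\ln2)/3-\delta/2$ | $\delta<(2\ln 2)/3\approx0.462$ |

For the original plant, $\delta=0$, the auxiliary states double the best worst-case rate.

For $\delta=0.3$, every modal observer has an unbounded error on some test network. For the observer (9), take $\gamma=5$, which gives $\mu_3(\gamma)\approx0.2288$ and $c_3(\gamma)\approx6.20$. With $\beta=0.17$, $\kappa=0.34$, and $\nu=40$, formula (4) gives $g\approx0.55$. With $R_k$ chosen as in Theorem 1, this observer has rate $0.01$ on every network satisfying Assumption 2. For $\delta=0.5$, Problem 1 has no solution of any order.

## 5 Conclusion

We have studied linear distributed observers in Luenberger's sense over weight-balanced, jointly connected networks with $N\ge3$ agents and windows of length at most $T$. Every jointly observable plant admits every rate below $T^{-1}\ln\sec(\pi/N)-\alpha(A)$. This bound cannot be raised when a dominant eigenvector is visible to only one agent. For plants with distinct eigenvalues, we have also found the exact worst-case rate of the modal observer.

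Two questions remain open. First, when $A$ has distinct eigenvalues and $m$ agents are blind to a mode, with $2\le m<N-1$, Theorems 2 and 3 place the margin for that mode between $\mu_{2m}$ and $\mu_{m+1}$. Both are of order $1/(m^2T)$, but the exact value is not determined here. Second, our constructions use weight balance, so for general directed networks only the upper bounds on the rate carry over.

## Appendix A: Notation on graph

A weighted graph on $\mathcal V$ is given by numbers $a_{ij}\ge0$ with $a_{ii}=0$. Agent $i$ receives information from the agents in $\mathcal N_i=\{j:a_{ij}>0\}$. The Laplacian $\mathcal L$ has diagonal entries $\sum_ja_{ij}$ and off-diagonal entries $-a_{ij}$, so $\mathcal L\mathbf 1=0$.

The graph is undirected if $a_{ij}=a_{ji}$ for all $i,j$. It is weight-balanced if $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$. In that case $\mathbf 1^T\mathcal L=0$, and for every $S\subset\mathcal V$,
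$$a_S:=\sum_{i\in S,\,j\notin S}a_{ij}=\sum_{i\in S,\,j\notin S}a_{ji}.$$
The union of graphs on $\mathcal V$ has the union of their edge sets. A network is a time-dependent weighted graph with finitely many switches in each bounded interval.

## Appendix B: Proof of Lemma 2

We track the sums of the largest entries, following the method of Lovász and Simonovits (1990). The quantity $1-\cos(\pi/N)$ already appears in Fiedler's (1973) bound for the algebraic connectivity of a static graph.

To treat both cases together, put $\mathcal F=\mathcal V$ and $m=N$ in case (i). Let $\Phi$ be the transition matrix of $-\gamma\mathcal L_{\mathcal F}(t)$. This generator is Metzler with nonpositive row and column sums. Hence, for $t\ge t^*$, the matrix $\Phi(t,t^*)$ is nonnegative with row and column sums at most one.

For $\eta\in\mathbb R^m$, let $\eta_{[1]}\ge\dots\ge\eta_{[m]}$ be its ordered entries. Put $\Lambda_k(\eta)=\sum_{j\le k}\eta_{[j]}$ and $\Lambda_0=0$. For $u,\eta\ge0$, rearrangement and summation by parts give
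$$u^T\eta\le\sum_{j=1}^m\Lambda_j(u)\,(\eta_{[j]}-\eta_{[j+1]}),\qquad\eta_{[m+1]}:=0.\tag{15}$$
If $0\le u\le\mathbf 1$ and $\mathbf 1^Tu\le k$, then $\Lambda_j(u)\le\min\{j,k\}$, and (15) gives $u^T\eta\le\Lambda_k(\eta)$. Apply this to $u=\Phi^T\mathbf 1_S$, where $\mathbf 1_S$ is the indicator of a set of size $k$. It follows that every $\Lambda_k$ is nonincreasing along nonnegative solutions.

*Step 1: one window.* Let $[t',t'']$ be a window from Assumption 2, and let $\theta=(1-\mathbf e^{-\gamma w})/2$. For a nonnegative solution, write $\Lambda_k'$ and $\Lambda_k''$ for the values at $t'$ and $t''$. We claim that
$$\Lambda_k''\le\theta\Lambda'_{k-1}+(1-2\theta)\Lambda'_k+\theta\Lambda'_{k+1},\qquad1\le k<m,\tag{16}$$
and that, in case (ii),
$$\Lambda_m''\le2\theta\Lambda'_{m-1}+(1-2\theta)\Lambda'_m.\tag{17}$$

Let $S\subset\mathcal F$ index $k$ largest entries of $\eta(t'')$, and put $u(t)=\Phi(t'',t)^T\mathbf 1_S$. Throughout the window,
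$$u(t)^T\eta(t)=\Lambda_k'',\qquad 0\le u(t)\le\mathbf 1,\qquad \mathbf 1^Tu(t)\le k.$$
Set $u_j=0$ for $j\notin\mathcal F$, and let $\ell(t)=\sum_{i\in S}(1-u_i(t))$. Then $\ell(t'')=0$. Moreover, $u_i\ge1-\ell$ for $i\in S$, and $u_j\le\ell$ for $j\notin S$. We have $\dot u=\gamma\mathcal L_{\mathcal F}^Tu$, and the terms internal to $S$ cancel when this is summed over $S$. Thus
$$-\dot\ell=\gamma\sum_{i\in S,\,j\notin S}(a_{ij}u_i-a_{ji}u_j)\ge\gamma a_S(t)(1-2\ell).\tag{18}$$
Integrating backward from $t''$ gives $1-2\ell(t')\le\mathbf e^{-2\gamma w}$, so $\ell(t')\ge\theta$.

Let $k<m$. By continuity, $\ell(t^\circ)=\theta$ at some $t^\circ\in[t',t'']$. Since $\theta<1/2$, the set $S$ indexes the $k$ largest entries of $u(t^\circ)$. Hence $\Lambda_k(u(t^\circ))=k-\theta$. With $\eta=\eta(t^\circ)$, inequality (15) gives
$$\Lambda_k''\le\Lambda_k(\eta)-\theta(\eta_{[k]}-\eta_{[k+1]})=\theta\Lambda_{k-1}(\eta)+(1-2\theta)\Lambda_k(\eta)+\theta\Lambda_{k+1}(\eta).$$
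The coefficients are nonnegative and each $\Lambda_j$ is nonincreasing in time, so (16) follows.

In case (ii) with $k=m$, the set $S=\mathcal F$ is a proper subset of $\mathcal V$, and $u_j=0$ outside it. Then (18) improves to $-\dot\ell\ge\gamma a_S(t)(1-\ell)$, which gives $\ell(t')\ge2\theta$. Therefore
$$\Lambda_m''=u(t')^T\eta(t')\le\Lambda_m'-2\theta\,\eta_{[m]}(t'),$$
and this is (17).

*Step 2: a Lyapunov function.* In case (i), adding a multiple of $\mathbf 1$ to a solution gives another solution and changes both sides of (16) equally. So (16) and the monotonicity of $\Lambda_k$ hold for all solutions. We consider those with zero sum, for which $\Lambda_0=\Lambda_N=0$. In case (ii), it suffices to consider nonnegative solutions, because $|\Phi\eta|\le\Phi|\eta|$ entrywise.

Define
$$V(\eta)=\max_k\frac{\Lambda_k(\eta)}{\sin(\pi k/q)},$$
where $1\le k\le N-1$ in case (i) and $1\le k\le m$ in case (ii). Then $V$ is nonincreasing. We have
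$$\sin\frac{\pi(k-1)}q+\sin\frac{\pi(k+1)}q=2\cos\frac\pi q\,\sin\frac{\pi k}q,$$
and in case (ii) also $\sin(\pi(m-1)/q)=\cos(\pi/q)$. Hence (16) and (17) give
$$V(\eta(t''))\le\Big(1-2\theta+2\theta\cos\frac\pi q\Big)V(\eta(t'))=\rho_q(\gamma)\,V(\eta(t')).$$

In case (i), $\|\eta\|=\max\{\Lambda_1,\Lambda_{N-1}\}$. In case (ii), $\|\eta\|=\Lambda_1$. In both cases, $\Lambda_k\le\min\{k,q-k\}\|\eta\|$ and $\sin(\pi k/q)\ge2\min\{k,q-k\}/q$. Therefore
$$\frac q\pi\|\eta\|\le V(\eta)\le\frac q2\|\eta\|.$$
The interval $[t^*,t]$ contains at least $(t-t^*)/T-2$ complete windows. It follows that
$$\|\eta(t)\|\le\frac\pi2\,\rho_q(\gamma)^{(t-t^*)/T-2}\,\|\eta(t^*)\|,$$
which is the stated bound. $\Box$
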